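\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Universality of Moser Flow: A Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moser Flow (MF) represents a density on a Euclidean submanifold by subtracting the divergence of a projected neural network from a prior. Rozen, Grover, Nickel and Lipman showed that this model approximates every continuous positive density uniformly. Their proof solves a divergence equation by Hodge theory, extends the solution to a tubular neighborhood, and invokes a theorem on the approximation of derivatives by networks. We give a one-page proof that uses none of these results and never solves the divergence equation. By duality, the geometric part of the problem reduces to the fact that a function with zero gradient on a ball is constant. The network part takes one convolution, because a Softplus neuron with a very negative bias is nearly a multiple of an exponential. The proof applies directly to continuous densities, uses one hidden layer, and holds on $C^2$ submanifolds, orientable or not.
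\end{abstract}

\section{Introduction}

Generative models for data on spheres, tori and curved surfaces are often built from flows of tangent vector fields. Evaluating the density of such a model usually requires integrating an ordinary differential equation (ODE). Moser Flow \citep{rozen2021} avoids this cost. Following \citet{moser1965} and \citet{dacorogna1990}, it writes the model density as $\bar\mu=\nu-\dv(u)$, where $\nu$ is the prior and $u$ is a network projected onto the tangent spaces.

The main theoretical guarantee for MF is universality \citep[Theorem 3]{rozen2021}: $\bar\mu$ can be made uniformly close to any continuous positive target density $\mu$. The original proof starts from an exact solution of $\dv(u)=\nu-\mu$. This solution comes from the Hodge decomposition, and hence from elliptic theory. It is extended off the manifold by the tubular neighborhood theorem, and then approximated, together with its derivatives, by a theorem of \citet{hornik1990}.

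We show that the exact solution can be dispensed with. If universality failed, some signed measure would annihilate every network divergence without annihilating $\nu-\mu$. Such a measure can be examined in one chart at a time, by testing it against a bump function times a coordinate field. The test shows that it is a multiple of the volume, so it annihilates $\nu-\mu$ after all. Beyond calculus, the argument uses only the Hahn--Banach and Riesz theorems. In particular, no universal approximation theorem is assumed.

\section{Preliminaries}

\textbf{Submanifolds.} Throughout, $\M\subset\R^d$ is a compact connected $C^2$ submanifold without boundary, of dimension $1\le n<d$. (If $n=0$, then $\M$ is a point and there is nothing to approximate.) We write $V$ for its Riemannian volume and $P_x$ for the orthogonal projection onto $T_x\M$. \citet{rozen2021} work in the smooth category. We need only $C^2$, which makes $P$ continuously differentiable.

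After permuting coordinates, each point of $\M$ lies in a product of open balls $B\times B'\subset\R^n\times\R^{d-n}$ in which $\M$ is the graph of a $C^2$ map $\gamma:B\to B'$:
\[
U=\M\cap(B\times B')=\psi(B),\qquad \psi(z)=(z,\gamma(z)).
\]
We call $U$ a \emph{graph chart}. With $\rho=\sqrt{\det(D\psi^TD\psi)}$, a positive $C^1$ function, the volume and the Riemannian divergence have the usual coordinate expressions
\begin{equation}\label{e:chart}
dV=\rho\,dz,\qquad \dv\Big(\sum_{i=1}^n u^i\,\partial_i\psi\Big)=\frac1\rho\sum_{i=1}^n\partial_i(\rho u^i).
\end{equation}

\textbf{The MF model.} We use multi-layer perceptrons (MLPs) with one hidden layer, that is, finite sums
\begin{equation}\label{e:net}
v_\theta(x)=\sum_k c_k\,\sigma(\ip{a_k,x}+b_k),\qquad a_k,c_k\in\R^d,\quad b_k\in\R,
\end{equation}
where $\sigma(t)=\log(1+e^t)$ is Softplus. The variant $\beta^{-1}\sigma(\beta t)$, used by \citet{rozen2021} with $\beta=100$, gives the same class after rescaling the weights.

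The MF vector field is $u(x)=P_{\pi(x)}v_\theta(\pi(x))$, where $\pi$ is the closest point projection. The Riemannian divergence sees only the values of $u$ on $\M$, where $\pi$ is the identity. The model density is therefore
\begin{equation}\label{e:model}
\bar\mu=\nu-\dv(Pv_\theta).
\end{equation}
We denote by $\D$ the closure of the linear space of all functions $\dv(Pv_\theta)$ in $C(\M)$, with the maximum norm.

For any $C^1$ map $v:\R^d\to\R^d$, the product rule gives
\begin{equation}\label{e:product}
\dv(Pv)=\tr(P\,Dv)+\ip{H,v},
\end{equation}
where $H_j$ is the divergence of the $j$-th column of $P$. We say that $v_N\to v$ \emph{in $C^1$ on $\M$} if $v_N\to v$ and $Dv_N\to Dv$ uniformly on $\M$. Since $P$ and $H$ are bounded, this implies $\dv(Pv_N)\to\dv(Pv)$ uniformly.

\medskip
\textbf{Duality.} The Hahn--Banach and Riesz representation theorems \citep[Theorems 5.19 and 6.19]{rudin1987} give the following criterion. Let $X$ be a compact metric space, $E\subset C(X)$ a closed linear subspace, and $h\in C(X)$. If $\int h\,dm=0$ for every finite signed Borel measure $m$ that annihilates $E$, then $h\in E$.

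\section{Universality over Euclidean submanifolds}

We apply this criterion to $\D$ with the help of two lemmas, both proved in Section~\ref{s:proofs} of the supplementary. The first lets us test a measure against arbitrary vector fields in place of networks.

\begin{lemma}\label{lem:net}
For every compactly supported $C^1$ map $v:\R^d\to\R^d$, we have $\dv(Pv)\in\D$.
\end{lemma}

The reason is that exponentials are limits of rescaled neurons, and convolving $v$ with a finite sum of exponentials produces another such sum. The second lemma identifies the measures that pass all these tests.

\begin{lemma}\label{lem:const}
Let $m$ be a finite signed Borel measure on $\M$ such that $\int_\M\dv(Pv)\,dm=0$ for every compactly supported $C^1$ map $v:\R^d\to\R^d$. Then $m=cV$ for some $c\in\R$.
\end{lemma}

In a chart, the hypothesis says that every mollification of $m/\rho$ has zero gradient.

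Now let $\mu,\nu$ be continuous probability densities, and let $m$ annihilate $\D$. The two lemmas give $m=cV$, so
\[
\int_\M(\nu-\mu)\,dm=c\,(1-1)=0.
\]
By duality, $\nu-\mu\in\D$. Since $\mu-\bar\mu=\dv(Pv_\theta)-(\nu-\mu)$, this establishes the following statement, which contains Theorem 3 of \citet{rozen2021}.

\begin{theorem}[Universality]\label{thm:main}
Let $\M\subset\R^d$ be a compact connected $C^2$ submanifold without boundary, of dimension $n<d$, and let $\mu,\nu$ be continuous probability densities on $\M$. For every $\epsilon>0$ there is a Softplus MLP $v_\theta$ with one hidden layer whose model density \eqref{e:model} satisfies
\[
\max_{x\in\M}|\mu(x)-\bar\mu(x)|<\epsilon.
\]
\end{theorem}

\paragraph{Other architectures.} The theorem remains true for any prescribed positive number of Softplus hidden layers. With one hidden layer, it holds for every non-polynomial $C^1$ activation, including the sigmoid and $\tanh$ mentioned in the original proof.

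\paragraph{Generation.} For positive densities, the approximation is also produced by the MF sampling ODE.

\begin{corollary}\label{cor:flow}
In Theorem~\ref{thm:main}, suppose that $\M$ is smooth, that $\mu,\nu>0$, and that $\epsilon<\min\mu$. Put $u=Pv_\theta$ and $\alpha_t=(1-t)\nu+t\bar\mu>0$. Then $\dot x=u(x)/\alpha_t(x)$ has a unique solution on $[0,1]$ from every initial point, and its time-one map pushes $\nu\,dV$ to $\bar\mu\,dV$.
\end{corollary}

These two complements are verified in Section~\ref{s:other}. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Related Work}

Earlier arguments fall into two groups: those that \emph{solve} the divergence equation, and those that \emph{approximate} functions by networks. The proof of \citet{rozen2021}, the only earlier proof of the theorem known to us, combines one of each. It takes a smooth field with divergence $\nu-\mu$, so for continuous densities it also needs a routine preliminary smoothing. The Hodge decomposition is likewise used by \citet{richter2022} to prove universality of divergence-free networks. Recent results of \citet{rehman2026} and \citet{alvarez2026} concern other flow models on Euclidean domains.

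Hodge theory can be replaced by a more elementary classical construction. One smooths $\nu-\mu$, splits it into pieces supported in charts, moves mass across overlaps until each piece has integral zero, and solves a compactly supported divergence equation for each piece. This is the computation of top-degree de Rham cohomology \citep[Chapter 17]{lee2013}. The splitting appears in \citet{moser1965}, and the local problem can also be solved by Bogovski\u{\i}'s operator \citep{costabel2010}. Our proof omits these steps too. It does nothing to $\nu-\mu$ except integrate it, and passing from charts to $\M$ only requires that constants agree on overlaps.

The tools we use instead are classical. Proving density of networks through annihilating measures is the method of \citet{cybenko1989}, which \citet{hornik1991} extended to derivatives. Lemma~\ref{lem:const} is a form of the du Bois-Reymond lemma, or of the constancy theorem of geometric measure theory \citep{simon1983}, and mollification is the standard way to prove it. The $C^1$ density behind Lemma~\ref{lem:net} is also known \citep{hornik1990,pinkus1999}; \citet{park2022} give an elementary treatment through iterated difference quotients and polynomials. Our proof of it uses the exponential tail of Softplus and an exponential version of the kernel of \citet{landau1908}. Passing through exponential sums is a familiar device for ridge functions \citep{diaconis1984,pinkus1999}. Our contribution is the observation that these tools prove MF universality without any existence theorem for the divergence equation.

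\section{Discussion and limitations}

Universality of MF follows from two facts: Softplus networks approximate exponential sums, and only multiples of the volume annihilate all divergences. The proof uses no differential forms, Stokes' theorem, elliptic theory or tubular neighborhoods, and orientability plays no role.

Like the original, the proof is qualitative and gives no bound on the width needed for a given accuracy. The duality step does not exhibit the weights, and the limit in Lemma~\ref{lem:net} uses large output weights, so it should not be read as a training procedure. Finally, for manifolds less regular than $C^2$, such as triangle meshes, \eqref{e:model} need not define a continuous function, and a different formulation is needed.

\appendix
\section*{\Large Supplementary Material}

\section{Proofs of the two lemmas}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
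By \eqref{e:product}, it suffices to approximate $v$ by networks in $C^1$ on $\M$. As $b\to\infty$,
\begin{equation}\label{e:tail}
e^b\sigma(t-b)=e^b\log(1+e^{t-b})\to e^t,\qquad
e^b\sigma'(t-b)=\frac{e^t}{1+e^{t-b}}\to e^t,
\end{equation}
uniformly for bounded $t$. So every finite \emph{exponential sum} $\sum_k c_ke^{\ip{a_k,x}}$ is a limit of networks in $C^1$ on $\M$. It remains to approximate $v$ by exponential sums.

Take a closed ball $Q$ centered at $0$ that contains $x-y$ for all $x\in\M$ and $y\in\supp v$. Let $q(y)=R-\sum_{j=1}^d\cosh y_j$, with $R$ so large that $q>0$ on $Q$. Put $K_N=q^N/\int_Qq^N$ and
\[
v_N(x)=\int_{\R^d}K_N(x-y)\,v(y)\,dy.
\]
The kernel $K_N(x-y)$ is a finite linear combination of terms $e^{\ip{a,x}}e^{-\ip{a,y}}$, so $v_N$ is an exponential sum. For $x\in\M$, the choice of $Q$ gives
\[
v_N(x)=\int_QK_N(y)\,v(x-y)\,dy,\qquad Dv_N(x)=\int_QK_N(y)\,Dv(x-y)\,dy.
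\]
On $Q$, the $K_N$ are probability densities that concentrate at $0$. Indeed, outside any neighborhood of $0$ we have $q\le r$ for some $0<r<q(0)$, while $q\ge r'>r$ on a small ball, so the mass outside the neighborhood is $O((r/r')^N)$. Since $v$ and $Dv$ are bounded and uniformly continuous, $v_N\to v$ in $C^1$ on $\M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
Fix a graph chart $U$ and identify it with $B$ through $\psi$. For $f\in C_c(B)$, put $L(f)=\int_U(f/\rho)\,dm$. Given $\varphi\in C_c^\infty(B)$ and $i\le n$, choose $\chi\in C_c^\infty(B')$ equal to $1$ on $\gamma(\supp\varphi)$, and set
\[
v(z,z')=\chi(z')\,\frac{\varphi(z)}{\rho(z)}\,\partial_i\psi(z),
\]
extended by zero. This is a $C^1$ map with compact support in $B\times B'$, and on $U$ it equals the tangent field $(\varphi/\rho)\,\partial_i\psi$. By \eqref{e:chart}, $\dv(Pv)=\partial_i\varphi/\rho$ on $U$, and it vanishes on the rest of $\M$. The hypothesis thus gives
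\begin{equation}\label{e:zero}
L(\partial_i\varphi)=0.
\end{equation}

Let $\eta_\delta$ be a smooth probability density on $\R^n$ supported in $\{|z|\le\delta\}$, and let $B_\delta$ be the open ball $B$ with its radius reduced by $\delta$. Differentiating under the integral and using \eqref{e:zero}, we see that $y\mapsto L(\eta_\delta(\cdot-y))$ has zero gradient on $B_\delta$. It therefore equals a constant $c_\delta$ there. For $f\in C_c(B)$ and $\delta$ so small that $\supp f\subset B_\delta$, Fubini's theorem gives
\[
L(f*\eta_\delta)=\int f(y)\,L(\eta_\delta(\cdot-y))\,dy=c_\delta\int f\,dz.
\]
As $\delta\to0$, we have $f*\eta_\delta\to f$ uniformly, with supports in a fixed compact subset of $B$. So the left side tends to $L(f)$. Taking one $f$ with integral $1$ shows that $c_\delta$ has a limit $c$. Hence $L(f)=c\int f\,dz$ for all $f\in C_c(B)$, which means that $dm=c\rho\,dz=c\,dV$ on $U$.

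Two overlapping charts have the same constant, since their intersection has positive volume. As $\M$ is connected and covered by finitely many charts, $m=cV$ on $\M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Other proofs}\label{s:other}

\begin{proof}[Other architectures]
Softplus satisfies $\sigma(t)-\sigma(-t)=t$. A hidden layer of width $2d$ can therefore copy its input exactly, and appending such layers gives any depth.

Now let $\sigma$ be any non-polynomial $C^1$ function. Let $S$ be the closed span of the functions $t\mapsto\sigma(at+b)$, under locally uniform convergence of values and first derivatives. The activation entered our proof only through \eqref{e:tail}, so it suffices to show that $e^t\in S$.

We follow the argument of \citet{leshno1993}. Let $\sigma_\delta$ be a mollification of $\sigma$ by a smooth compactly supported kernel. Riemann sums show that $\sigma_\delta(at+b)\in S$. Repeated difference quotients in $a$ then give $t^k\sigma_\delta^{(k)}(at+b)\in S$ for all $k\ge0$. For each $k$ there are $\delta,b$ with $\sigma_\delta^{(k)}(b)\ne0$. Otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $k$, and hence a polynomial. Setting $a=0$ gives $t^k\in S$, and the Taylor series gives $e^t\in S$.
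\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Note that $u$ is smooth and $\alpha_t=\nu-t\dv(u)$. Suppose first that $\nu$ is smooth. The ODE then defines diffeomorphisms $\Phi_t$, whose Jacobians $J_t$ with respect to $V$ satisfy Liouville's formula $\partial_tJ_t=(\dv(u/\alpha_t)\circ\Phi_t)\,J_t$. As in \citet{moser1965},
\[
\partial_t\big[(\alpha_t\circ\Phi_t)\,J_t\big]=\big[(\partial_t\alpha_t+\dv(u))\circ\Phi_t\big]\,J_t=0.
\]
Changing variables gives
\begin{equation}\label{e:push}
\int_\M(f\circ\Phi_1)\,\nu\,dV=\int_\M f\,(\nu-\dv(u))\,dV\qquad\text{for all } f\in C(\M).
\end{equation}

If $\nu$ is only continuous, solutions are still unique. In the new time $s=\int_0^td\tau/\alpha_\tau(x(\tau))$, any solution satisfies
\[
\frac{dx}{ds}=u(x),\qquad \frac{dt}{ds}=\nu(x)-t\dv(u)(x).
\]
The first equation has a smooth right side, so it determines $x(s)$ from the initial point. The second is then linear in $t$ with continuous coefficients, so it determines $t(s)$ from $t(0)=0$.

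Finally, keep $u$ fixed and take smooth $\nu_k\to\nu$ uniformly. For large $k$, the functions $\nu_k-t\dv(u)$ are positive on $[0,1]\times\M$, and the corresponding velocity fields converge uniformly to $u/\alpha_t$. By the Arzel\`a--Ascoli theorem, every subsequence of the trajectories from a given point has a further subsequence converging to a solution of the limiting ODE. So a solution exists, and by uniqueness the time-one maps converge pointwise to $\Phi_1$. Dominated convergence carries \eqref{e:push} from $\nu_k$ to $\nu$.
\end{proof}

\end{document}
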